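# Calmness and normal multipliers for almost every endpoint in the generalized Bolza problem: sharp codimension thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions in normal form for the generalized Bolza problem are usually proved under calmness. We determine when this assumption can be dropped for almost all endpoint data. The Lagrangian is epi-Lipschitzian, measurable in time and subject to a summable lower bound. It may be nonconvex and extended-valued. The answer depends on the codimension $c$ of the set of admissible velocities at the terminal point. If the terminal time is regular (as every time is for autonomous problems), then for almost every shift of the endpoint all local solutions with $c=0$ are calm. If the terminal point is prescribed, then for almost every terminal time and point with $c\le 1$ all local solutions satisfy the Euler–Lagrange and maximum conditions in normal form, there is no relaxation gap, and strong local solutions satisfy the partially convexified Hamiltonian inclusion. Examples with $C^\infty$ data show that both thresholds are sharp.

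*2020 Mathematics Subject Classification.* 49K21, 49K40, 49J52, 49J45.

*Key words and phrases.* Bolza problem, calmness, Sard property, relaxation, differential inclusion.

## 1. Introduction

For $s\in\mathbf R^n$, let $(P_s)$ be the problem of minimizing

$$B_s(x):=\ell(x(a),x(b)+s)+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over the arcs $x\in W^{1,1}([a,b],\mathbf R^n)$. The functions $\ell$ and $L$ may equal $+\infty$, so endpoint and dynamic constraints are included. The necessary conditions *in normal form* at a solution $z$ ask for an arc $p$ such that

$$\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in\partial L(t,z(t),\dot z(t))\}\quad\text{a.e.},\tag{1.1}$$

$$(p(a),-p(b))\in\partial\ell(z(a),z(b)+s),\tag{1.2}$$

$$\langle p(t),\dot z(t)\rangle-L(t,z(t),\dot z(t))=H(t,z(t),p(t))\quad\text{a.e.},\tag{1.3}$$

where $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. The Hamiltonian counterpart of (1.1) is

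$$\dot p(t)\in\operatorname{co}\{q:(-q,\dot z(t))\in\partial H(t,z(t),p(t))\}\quad\text{a.e.}\tag{1.4}$$

Conditions of this type were developed by Clarke [4, 7], Loewen–Rockafellar [16], Mordukhovich [17], Ioffe–Rockafellar [12] and Ioffe [9]. Jourani [13] derived (1.1)–(1.3) for nonconvex epi-Lipschitzian $L$ under Clarke's *calmness* assumption, which says that the optimal value decreases at most linearly when $s$ is moved. His examples show that calmness is weaker than *normality*, the absence of abnormal multipliers.

Calmness concerns the unknown value function and can seldom be verified. One would therefore like to know that it, or at least the normal form, holds for almost every $s$.

For finitely many inequality constraints this follows from monotonicity of the value function (Clarke [5]). For equality constraints, proximal analysis gives a dense set of good parameters under existence hypotheses [6], but says nothing about its measure. Sard theorems cover finite-dimensional tame problems [11]. They fail in infinite dimension (Kupka [14]), and even for smooth sub-Riemannian endpoint maps (Lerario–Rizzi–Tiberio [15]). The closest positive result known to us is due to Rifford [19]. For complete smooth sub-Riemannian structures, he proves that singular minimizers reach only a null set, provided that their corank (more generally, their Goh-rank) is at most one at almost every endpoint.

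We answer the question for Lipschitzian, nonconvex data, in terms of

$$c(t,x):=\text{the codimension of the affine hull of }\operatorname{dom}L(t,x,\cdot).$$

For problems with prescribed terminal point that satisfy hypothesis (H) below, the outcome is as follows.

| Codimension at the terminal point | Normality | Calmness | Normal form, no relaxation gap |
|---|---|---|---|
| $c=0$ | may fail | holds a.e. | hold a.e. |
| $c=1$ | may fail | may fail | hold a.e. |
| $c\ge2$ | may fail | may fail | may fail |

Here "holds a.e." means for almost every terminal point, at almost every terminal time, and for all local solutions at once. "May fail" means at almost every point of an open set, for an interval of terminal times, with $C^\infty$ data. For $c=0$ we also allow an arbitrary lower semicontinuous $\ell$ and any regular terminal time.

The first column shows that the positive results do not come from a Sard theorem, since abnormal multipliers may exist at every endpoint in an open set. For the same reason, the absence of a gap does not follow from the normality criteria of Warga [22] and Palladino–Vinter [18].

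For $c=0$ we use an interior cone property, familiar for reachable sets (see [2]), together with Clarke's monotonicity idea. For $c=1$ we borrow from Rifford [19] the idea of combining control along a hypersurface with an alternative for functions of one variable. His second-order analysis is not available here. We obtain the hypersurfaces from monotonicity in time, and we treat nonconvexity by a degree argument. The examples use binary expansions in the manner of [14, 15].

## 2. Notations and preliminaries

We write $\mathbf B$ for the closed unit ball and $\partial$ for the limiting subdifferential, taken in the last two variables for $L$ and $H$. Arcs carry the norms $\|x\|_\infty\le\|x\|_{1,1}:=|x(a)|+\int|\dot x|$. Put

$$E(t,x):=\{(v,r)\in\mathbf R^n\times\mathbf R: r\ge L(t,x,v)\}.$$

**(H) BASIC HYPOTHESES.** The functions $\ell$ and $L$ take values in $\mathbf R\cup\{+\infty\}$, and $\ell$ is lower semicontinuous (l.s.c.). The sets $E(t,x)$ are nonempty, closed and measurable in $t$. There is a summable $k$ such that, for all $t,x,x'$,

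$$E(t,x)\subset E(t,x')+k(t)|x-x'|\mathbf B,\qquad L(t,0,\cdot)\ge-k(t),\qquad \operatorname{dist}(0,E(t,0))\le k(t).$$

We assume (H) throughout. It implies that $L(t,\cdot,\cdot)$ is l.s.c. and that $L(t,x,v)\ge-k(t)(1+|x|)$. Hence $B_s$ is l.s.c. on $W^{1,1}$.

An arc $z$ with $B_s(z)$ finite is a *local solution* if it minimizes $B_s$ on a $\|\cdot\|_{1,1}$-ball about $z$. It is *calm* if, for some $K,\varepsilon>0$,

$$B_{s'}(x)\ge B_s(z)-K|s'-s|\quad\text{whenever }\|x-z\|_{1,1}\le\varepsilon,\ |s'-s|\le\varepsilon.$$

Using $\|\cdot\|_\infty$ instead defines *strong* local solutions and *strong* calmness. Calmness is automatic if $\ell(x_0,x_1)$ is the sum of a function of $x_0$ and a Lipschitz function of $x_1$.

**Theorem 2.1** ([13, Theorem 3.4]; see also [7, 9]). *At a calm local solution there is an arc $p$ satisfying (1.1)–(1.3).*

A *trajectory* is a pair $(x,r)\in W^{1,1}\times L^1$ with $(\dot x(t),r(t))\in E(t,x(t))$ a.e. Continuity of a family of trajectories refers to the norm of this space. Put $\kappa:=2\exp\int_a^b k$.

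We need Filippov's theorem in the continuous form of [8], and the relaxation theorem [1, 10]. Both hold on any subinterval.

**Theorem 2.2.** (i) *Let $S$ be a compact metric space. Let $(x^\alpha,r^\alpha)\in W^{1,1}\times L^1$ and $\beta^\alpha\in L^1$ depend continuously on $\alpha\in S$, with*
$$\operatorname{dist}\big((\dot x^\alpha(t),r^\alpha(t)),E(t,x^\alpha(t))\big)\le\beta^\alpha(t)\quad\text{a.e.}$$
*For every $\epsilon>0$ there is a continuous family of trajectories $(\tilde x^\alpha,\tilde r^\alpha)$ with the same initial points and*
$$\|\tilde x^\alpha-x^\alpha\|_{1,1}+\|\tilde r^\alpha-r^\alpha\|_1\le\kappa\|\beta^\alpha\|_1+\epsilon .$$

(ii) *If $(x,r)\in W^{1,1}\times L^1$ and $(\dot x,r)\in\overline{\operatorname{co}}\,E(t,x)$ a.e., there are trajectories $(x_j,r_j)$ with $x_j(a)=x(a)$, $\|x_j-x\|_\infty\to0$ and $\int r_j\to\int r$.*

The following lemma serves in place of convexity.

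**Lemma 2.3.** *Let $(x_i^\alpha,r_i^\alpha)$, $1\le i\le m$, be continuous families of trajectories, indexed by a compact metric space and all issued from one point. Let $\lambda_i(\alpha)\ge0$ be continuous with sum $1$. Put*
$$x^\alpha=\sum_i\lambda_i x_i^\alpha,\qquad \Delta(\alpha)=\sum_i\lambda_i\int k\,|x_i^\alpha-x^\alpha|\,dt.$$
*Given an arc $\zeta$ and $\epsilon>0$, there is a continuous family of trajectories $(\tilde x^\alpha,\tilde r^\alpha)$, issued from the same point, for which each of*
$$\|\tilde x^\alpha-x^\alpha\|_\infty,\qquad \int\tilde r^\alpha-\sum_i\lambda_i\int r_i^\alpha,\qquad \|\tilde x^\alpha-\zeta\|-\sum_i\lambda_i\|x_i^\alpha-\zeta\|$$
*is at most $\kappa\Delta(\alpha)+\epsilon$. Here $\|\cdot\|$ is either norm.*

*Proof.* Divide the time interval into $N$ equal parts, and divide each part into consecutive pieces in the proportions $\lambda_i(\alpha)$. Let $A_i^\alpha$ be the union of the $i$-th pieces. As $N\to\infty$,
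$$\int_a^t(\mathbf 1_{A_i^\alpha}-\lambda_i(\alpha))\,g\to0$$
uniformly in $t$, in $\alpha$, and in $g$ from any compact subset of $L^1$.

Let $(\dot x_N^\alpha,r_N^\alpha)$ equal $(\dot x_i^\alpha,r_i^\alpha)$ on $A_i^\alpha$, and keep the initial point. This family is continuous in $\alpha$. Uniformly in $\alpha$, the arcs $x_N^\alpha$ converge uniformly to $x^\alpha$, while $\int r_N^\alpha$ and $\int|\dot x_N^\alpha-\dot\zeta|$ converge to the corresponding convex combinations.

The distance from $(\dot x_N^\alpha,r_N^\alpha)$ to $E(t,x_N^\alpha)$ is at most $\sum_i\mathbf 1_{A_i^\alpha}k|x_i^\alpha-x_N^\alpha|$. The integral of this bound tends uniformly to $\Delta(\alpha)$. Apply Theorem 2.2(i) with $N$ large. □

We also need two facts about real functions.

**Lemma 2.4.** *Let $\varphi:\mathbf R^n\to[-\infty,+\infty]$. Let $A$ be the set of points $s$ where $\varphi$ is finite and where, for some $K$ and some nonempty open convex cone $C$,*
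$$\varphi(s+h)\ge\varphi(s)-K|h|\quad\text{for all small }h\in C.$$
*At almost every $s\in A$, an inequality of this form holds for all small $h\in\mathbf R^n$.*

*Proof.* We may take $C$ from a countable family of circular cones with axis $e$ on which $|h|\le2\langle e,h\rangle$. Then $A$ is a countable union of sets $A'$ with the following properties. The data $C$, $K$ are fixed on $A'$, and $A'$ lies in an open ball $O$. The function $\psi=\varphi+2K\langle e,\cdot\rangle$ satisfies $|\psi|\le j$ on $A'$. Finally, $\psi(s')\ge\psi(s)$ for $s\in A'$ and $s'\in O\cap(s+C)$.

Define
$$\hat\psi(s')=\max\big\{-j-1,\ \sup\{\psi(s):s\in A',\ s'-s\in C\cup\{0\}\}\big\}.$$
This real function is nondecreasing with respect to $C$, so it is Fréchet differentiable almost everywhere [3]. It equals $\psi$ on $A'$, and $\hat\psi\le\psi$ at the points of $O$ where $\hat\psi>-j-1$. The conclusion therefore holds at each point of $A'$ where $\hat\psi$ is differentiable. □

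**Lemma 2.5.** *Let $G\subset\mathbf R^{m}$ and $w:G\to\mathbf R$ be measurable, and let $e\ne0$. At almost every $q\in G$ one of the following holds.*

(α) *There are $\tau_j^-<0<\tau_j^+$ tending to $0$ with $q+\tau_j^\pm e\in G$ and $w(q+\tau_j^\pm e)>w(q)$.*

(β) *There is $C$ such that, for every small $h>0$, there are $\tau^\pm$ with $h\le\pm\tau^\pm\le2h$, $q+\tau^\pm e\in G$ and $w(q+\tau^\pm e)\ge w(q)-Ch$.*

*Proof.* By Lusin's theorem we may assume that $G$ is compact and $w$ is continuous. Both properties then define Borel sets, so by Fubini's theorem we may work on a line parallel to $e$.

If (α) fails at $q$, then $q$ lies in one of the sets
$$G_j^\pm=\{q\in G: w(q\pm\tau e)\le w(q)\text{ whenever }0<\tau<1/j,\ q\pm\tau e\in G\}.$$
The restriction of $w$ to $G_j^\pm$ is locally monotone along the line. At almost every point of $G_j^\pm$, this restriction has a finite derivative and $G_j^\pm$ has density one. This gives (β). □

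## 3. Lagrangian conditions for almost every endpoint

**Definition 3.1.** A time $T\in(a,b]$ is *regular* if $\int_{T-h}^Tk=O(h)$ and
$$\int_{T-h}^T\operatorname{dist}(u,E(t,x))\,dt=o(h)\qquad\text{for all }x\text{ and all }u\in E(T,x).$$

Almost every time is regular. Indeed, by (H) it suffices that $T$ be a Lebesgue point of $k$ and of $\operatorname{dist}(u,E(\cdot,x))$ for all rational $(u,x)$. If $L$ is autonomous, $k$ may be taken constant and every time is regular.

**Theorem 3.2.** *Assume (H) and let $b$ be regular. For almost every $s\in\mathbf R^n$, every local solution $z$ of $(P_s)$ with $c(b,z(b))=0$ is calm, and hence satisfies (1.1)–(1.3). If $z$ is a strong local solution, it is strongly calm.*

Corollary 4.5 of [13] involves the condition that $\dot z(t)$ be interior to $\operatorname{co}\operatorname{dom}L(t,z(t),\cdot)$ on a set of positive measure. Theorem 3.2 only asks that this convex set have an interior point at $t=b$.

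Now let $\ell_0:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be l.s.c., for instance the indicator of a point. Consider

$$(Q_{T,y})\qquad\text{minimize}\quad J_T(x):=\ell_0(x(a))+\int_a^TL(t,x,\dot x)\,dt\quad\text{subject to}\quad x(T)=y.$$

This is a problem $(P_s)$ on $[a,T]$ with $s=-y$. Condition (1.2) becomes $p(a)\in\partial\ell_0(z(a))$.

**Theorem 3.3.** *Assume (H). For almost every $(T,y)\in(a,b)\times\mathbf R^n$ with $c(T,y)\le1$, every local solution $z$ of $(Q_{T,y})$ admits an arc $p$ satisfying (1.1) and (1.3) on $[a,T]$, and $p(a)\in\partial\ell_0(z(a))$.*

We do not know whether Theorem 3.3 holds at every regular time, or for a general $\ell$. The thresholds on $c$ cannot be improved.

**Theorem 3.6 (sharpness).** *For each item below there are a problem satisfying (H) on $[0,3]$ and a nonempty open set $\Omega$ with the following properties. The problem has a fixed initial point, $C^\infty$ data, compact convex velocity sets and constant codimension $c$. For every $T\in[2,3]$ and almost every $y\in\Omega$, the problem $(Q_{T,y})$ has global solutions, and:*

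(i) *$c=0$, and every global solution has an abnormal multiplier;*

(ii) *$c=1$, and no global solution is calm;*

(iii) *$c\ge2$ is arbitrary, and no admissible arc satisfies (1.1) and (1.3);*

(iv) *$c\ge2$ is arbitrary, and the infimum exceeds that of the relaxed problem.*

*In (i)–(iii), $L(t,x,\cdot)$ is convex.*

Theorem 3.6 is proved in Section 6.

## 4. Proofs of Theorems 3.2 and 3.3

### 4.1. Proof of Theorem 3.2

Let $z$ be a local solution of $(P_s)$ for the norm $\|\cdot\|$, which may be either of the two, and suppose $c(b,z(b))=0$. We first prove calmness in a cone of directions.

Choose $u_0,\dots,u_n\in E(b,z(b))$ whose velocity components $v_i$ are affinely independent. Choose $\bar v$ and $\sigma>0$ with $\bar v+3\sigma\mathbf B\subset\operatorname{co}\{v_i\}$. Let $h>0$, and let $(x,r)$ be a trajectory with $\|x-z\|\le\varepsilon\le h$. The symbols $o(\cdot)$ refer to $h\to0$ and are uniform in $(x,r)$.

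By regularity of $b$ and Theorem 2.2(i), there are trajectories $(x_i,r_i)$ which equal $(x,r)$ on $[a,b-h]$ and satisfy $\int_{b-h}^b|(\dot x_i,r_i)-u_i|=o(h)$. Thus
$$x_i(b)=x(b-h)+hv_i+o(h),\qquad\|x_i-x\|_\infty=o(1).$$

Fix $\theta\in(0,1]$ and let $d$ range over the standard simplex. Apply Lemma 2.3 to $x,x_0,\dots,x_n$, with weights $1-\theta,\theta d_0,\dots,\theta d_n$, with $\zeta=z$ and with $\epsilon=\theta h^2$. We have
$$\Delta\le3\theta\max_i\|x_i-x\|_\infty\int_{b-h}^bk=\theta\,o(h).$$
So we obtain trajectories $(\tilde x^d,\tilde r^d)$, continuous in $d$ and issued from $x(a)$, with
$$\tilde x^d(b)=x(b)+\theta\Big[x(b-h)-x(b)+h\sum_id_iv_i+o(h)\Big].$$

Put $w=z(b-h)-z(b)+h\bar v$. Fix $h$, and then $\varepsilon$, so small that the bracket lies within $\sigma h$ of $w+h(\sum d_iv_i-\bar v)$. We also require that $z$ be optimal on the ball of radius $2\varepsilon$. By Brouwer's theorem, the points $\tilde x^d(b)$ cover $x(b)+\theta(w+2\sigma h\mathbf B)$.

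Since $r\ge-k(1+|x|)$, the differences $\int r_i-\int r$ are bounded above. Lemma 2.3 therefore gives
$$\int\tilde r^d\le\int r+K_0\theta,\qquad\|\tilde x^d-z\|\le\varepsilon+K_0\theta,$$
with $K_0$ independent of $(x,r)$, $d$ and $\theta$.

Let $C$ be the cone generated by an open ball which lies in $w+2\sigma h\mathbf B$ and whose closure misses $0$. If $s'-s\in C$ is small, we can achieve $\tilde x^d(b)+s=x(b)+s'$ with $\theta\le K_1|s'-s|$. Taking $r=L(t,x,\dot x)$ and using the optimality of $z$, we get

$$B_{s'}(x)\ge B_s(z)-K_0K_1|s'-s|\qquad(\|x-z\|\le\varepsilon,\ s'-s\in C\text{ small}).\tag{4.1}$$

Now fix a countable base of open sets $U$ for each norm, and put $\varphi_U(s)=\inf_UB_s$. Discard the countably many null sets that Lemma 2.4 attaches to the functions $\varphi_U$.

Let $s$ be a remaining point and $z$ as above. Choose $U\ni z$ inside the $\varepsilon$-ball. Then $\varphi_U(s)=B_s(z)$, and (4.1) shows that $s$ belongs to the set $A$ of Lemma 2.4. Hence $\varphi_U(s')\ge B_s(z)-K|s'-s|$ for all $s'$ near $s$. This is calmness in the chosen norm. □

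### 4.2. Auxiliary flows and value functions

Let $\hat E(t,x)$ be the epigraph of $v\mapsto|v|+\max\{L(t,x,v),0\}$. It satisfies (H) with a multiple of $k$, and its last coordinate controls both cost and length.

For each $u\in\mathbf R^{n+1}$, the map $\overline{\operatorname{co}}\,\hat E$ has a selection which is measurable in $t$, Lipschitzian in $x$ with modulus a multiple of $k(t)$, and within distance $2\operatorname{dist}(u,\overline{\operatorname{co}}\,\hat E(t,x))$ of $u$. This is the Steiner point construction of [1, Sections 9.4–9.6].

A *configuration* consists of:

- one of the two norms, written $\|\cdot\|$;
- an arc $\zeta$ from a fixed countable dense subset of $W^{1,1}$;
- an integer $R>0$ and a coordinate vector $e$;
- the selections $(f_i,g_i)$, $1\le i\le n$, attached to $n$ rational points $u_i$, where $f_i$ is $\mathbf R^n$-valued.

There are countably many configurations, so we may discard a null set for each.

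Fix a configuration. Let $P$ be the orthogonal projection onto $e^\perp$. Let $\Sigma\subset\mathbf R^n$ be the standard simplex, of dimension $n-1$, and let $\bar d$ be its barycenter. For $d\in\Sigma$, let $\Phi^d_{t_0,t_1}$ be the flow of $\sum d_if_i$ from time $t_0$ to time $t_1$. Put $\Phi=\Phi^{\bar d}$.

Call $(T,y)$ *nondegenerate* if:

- $a<T<b$ and $|y|<R$;
- $T$ is a Lebesgue point of $k$ and of $f_i(\cdot,x)$ for every $i$ and every rational $x$;
- the vectors $Pf_i(T,y)$ are affinely independent.

Let $T$ lie outside a fixed null set and let $c(T,y)\le1$. Then $(T,y)$ is nondegenerate for suitable $R$, $e$ and $u_i$, whatever the norm and $\zeta$. To see this, take $n$ affinely independent velocities in $\operatorname{dom}L(T,y,\cdot)$, take $e$ not parallel to their affine hull, and take the $u_i$ near points of $\hat E(T,y)$ above these velocities.

At a nondegenerate point, Gronwall's lemma and the Lebesgue point property give

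$$\Phi^d_{t_0,t_1}(y')-\Phi^{d'}_{t_0,t_1}(y')=(t_1-t_0)\Big[\sum_i(d_i-d_i')f_i(T,y)+o(1)\,|d-d'|\Big].\tag{4.2}$$

Here $\{t_0,t_1\}=\{T,T+h\}$, and $o(1)\to0$ uniformly in $d,d'$ as $(h,y')\to(0,y)$.

Put
$$\Gamma(T)=\int_a^T\Big(1+|\dot\zeta(t)|+\max_i\sup_{|x|\le R}g_i(t,x)\Big)dt.$$
For rational $\rho$, let $U_\rho(T)$ be the set of arcs on $[a,T]$ with $\|x-\zeta\|<\rho+\Gamma(T)$. Define

$$V_\rho(T,y)=\inf\{J_T(x):x\in U_\rho(T),\ x(T)=y\},$$

$$W_\rho(T,y)=\inf\{\liminf J_T(x_j):x_j\in U_\rho(T),\ x_j(T)\to y,\ (x_j)\text{ converges in }L^1\}.$$

Both functions are bounded below. Their strict sublevel sets are projections of Borel sets in Polish spaces, so they are universally measurable.

Let $\xi$ be an integral curve of $\sum d_if_i$ on $[t_0,t_1]$ with $|\xi|<R$, and let $y_j\to\xi(t_0)$. Theorem 2.2, applied to $\hat E$, gives arcs $x_j$ on $[t_0,t_1]$ issued from $y_j$ such that

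$$x_j\to\xi\text{ uniformly},\qquad\limsup_j\int_{t_0}^{t_1}\big(|\dot x_j|+|\dot\zeta|+\max\{L(t,x_j,\dot x_j),0\}\big)<\Gamma(t_1)-\Gamma(t_0).\tag{4.3}$$

Appending these arcs to the sequences in the definition of $W_\rho$, we find that

$$\tilde W:=W_\rho-\Gamma\quad\text{is nonincreasing along every such curve }(t,\xi(t)).\tag{4.4}$$

For an integer $K$, let $G_K$ be the set of $(T,y)$ with $W_\rho(T,y)<\infty$ such that, for $|h|<1/K$, the point $\Phi_{T,T+h}(y)$ is defined, has norm less than $R$, and satisfies

$$|\tilde W(T+h,\Phi_{T,T+h}(y))-\tilde W(T,y)|\le K|h|.\tag{4.5}$$

By (4.4), rational $h$ suffice in (4.5), so $G_K$ is measurable. Monotone functions are differentiable almost everywhere, and the maps $\Phi_{a,t}$ are bi-Lipschitz. By Fubini's theorem, the sets $G_K$ therefore cover almost all of $\{W_\rho<\infty,\ |y|<R\}$.

### 4.3. Exact attainability

The next result disposes of nonconvexity.

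**Proposition 4.1.** *For almost every nondegenerate $(T,y)$ and all rationals $\rho<\rho'$,*
$$V_{\rho'}(T,y)\le W_\rho(T,y).$$

*Proof.* Fix $\rho<\rho'$ and a rational $\beta$, and put $\mathcal R=\{V_{\rho'}<\beta\}$. By the density theorem and Fubini's theorem, almost every $(T,y)\notin\mathcal R$ has the following property:

$$(T,y+\tau e)\notin\mathcal R\quad\text{for arbitrarily small }\tau\text{ of either sign}.\tag{4.6}$$

It suffices to reach a contradiction at a nondegenerate point $(T,y)\in G_K\setminus\mathcal R$ which satisfies (4.6) and $W_\rho(T,y)<\beta$.

*Step 1: a model family.* For small $h>0$ put
$$y^h=\Phi_{T,T-h}(y),\qquad\xi^d(t)=\Phi^d_{T-h,t}(y^h),\qquad\Lambda(d)=\xi^d(T)-y.$$
Then $\Lambda(\bar d)=0$. By (4.2), $P\Lambda$ vanishes only at $\bar d$ and has degree $\pm1$ on $\Sigma$. By (4.5) we may also assume that
$$W_\rho(T-h,y^h)+\Gamma(T)-\Gamma(T-h)<\beta.$$

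*Step 2: approximating families.* Take a sequence $(x_j)$ which nearly realizes $W_\rho(T-h,y^h)$. Along a subsequence, $x_j(a)\to x_*$ and $\ell_0(x_*)\le\lim\ell_0(x_j(a))$. By Theorem 2.2(i) we may move all the initial points to $x_*$, with errors that tend to zero.

For each $d$ in a finite net of $\Sigma$, extend $x_j$ to $[a,T]$ by (4.3) with $\xi=\xi^d$. Combine the extensions by Lemma 2.3, using a partition of unity subordinate to small balls about the points of the net. The quantity $\Delta$ is small when the net is fine and $j$ is large.

Refining the net along a subsequence, we obtain continuous families $d\mapsto(x_j^d,r_j^d)$ of trajectories from $x_*$, and a number $\nu>0$, such that, uniformly in $d$,

$$x_j^d(T)-y\to\Lambda(d),\qquad\int_a^Tk\,|x_j^d-x_l^d|\to0\quad(j,l\to\infty),$$

$$\|x_j^d-\zeta\|\le\rho'+\Gamma(T)-\nu,\qquad\ell_0(x_*)+\int_a^Tr_j^d\le\beta-\nu .$$

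*Step 3: a homotopy.* For $l\ge j$, apply Lemma 2.3 on $[0,1]\times\Sigma$ to $x_j^d$ and $x_l^d$, with weights $1-\theta$ and $\theta$. Write the endpoints of the resulting family as $y+Y(\theta,d)$.

Fix $j$ so large that, for all $l\ge j$ and all small $\epsilon$ in the lemma,

$$(T,y+Y(\theta,d))\in\mathcal R\ \text{ for all }(\theta,d),\qquad PY\ne0\ \text{ on }[0,1]\times\partial\Sigma .\tag{4.7}$$

Since $\Delta=0$ at $\theta=0$ and $\theta=1$, the maps $Y(0,\cdot)$ and $Y(1,\cdot)$ are within $\epsilon$ of $x_j^d(T)-y$ and $x_l^d(T)-y$ respectively.

Each point $(T,x_j^d(T))$ lies in $\mathcal R$, whereas $(T,y)$ does not. Hence $2\delta:=\min_d|x_j^d(T)-y|$ is positive. By (4.6), choose $-\delta<\tau^-<0<\tau^+<\delta$ with $(T,y+\tau^\pm e)\notin\mathcal R$.

Now take $l$ large and $\epsilon$ small. Then $|Y(0,\cdot)|>\delta$. Moreover, $Y(1,\cdot)$ is so close to $\Lambda$ that $PY(1,\cdot)$ has degree $\pm1$, and all its zeros satisfy $\tau^-<\langle Y,e\rangle<\tau^+$.

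Consider the relatively open set
$$O=\{(\theta,d)\in[0,1]\times\operatorname{int}\Sigma:\ \tau^-<\langle Y(\theta,d),e\rangle<\tau^+\}.$$
By (4.7) and the choice of $\tau^\pm$, the map $PY$ has no zero on the relative boundary of $O$. Its degree on the slices of $O$ is therefore independent of $\theta$. But this degree is $0$ at $\theta=0$ and $\pm1$ at $\theta=1$, a contradiction.

When $n=1$, $\Sigma$ is a point and this argument is the intermediate value theorem. □

### 4.4. Limits of multipliers

**Lemma 4.4.** *Let $x_j\to z$ in $W^{1,1}([a,T])$, with $J_T(x_j)\le J_T(z)<\infty$. Suppose that $x_j$ is an unconstrained local minimizer of*
$$J_T(x)+\psi(x(T))+\delta_j\|x-x_j\|_{1,1},$$
*where $\psi$ is Lipschitzian and $\delta_j\downarrow0$. Then some arc $p$ satisfies (1.1) and (1.3) at $z$, and $p(a)\in\partial\ell_0(z(a))$.*

*Proof.* The Lagrangian $L+\delta_j|v-\dot x_j(t)|$ satisfies (H). The problem is calm because $\psi$ is Lipschitzian. Theorem 2.1 and the sum rule give arcs $p_j$ with $p_j(T)$ bounded and

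$$\dot p_j\in\operatorname{co}\{q:(q,p_j)\in\partial L(t,x_j,\dot x_j)+\{0\}\times\delta_j\mathbf B\},\qquad p_j(a)\in\partial\ell_0(x_j(a))+\delta_j\mathbf B,$$

$$\langle p_j,v-\dot x_j\rangle\le L(t,x_j,v)-L(t,x_j,\dot x_j)+\delta_j|v-\dot x_j|\quad\text{for all }v.$$

By (H), $|q|\le k(t)(1+|p|)$ whenever $(q,p)\in\partial L$. By Gronwall's lemma, a subsequence of $(p_j)$ converges uniformly to an arc $p$, and the derivatives converge weakly in $L^1$.

Lower semicontinuity, Fatou's lemma and the bound $J_T(x_j)\le J_T(z)$ give $\ell_0(x_j(a))\to\ell_0(z(a))$. Along a further subsequence they also give
$$(\dot x_j,L(t,x_j,\dot x_j))\to(\dot z,L(t,z,\dot z))\quad\text{a.e.}$$
The closedness of $\partial$ and Mazur's lemma now yield (1.1) and the transversality condition.

Finally, by (H), each $v\in\operatorname{dom}L(t,z(t),\cdot)$ is a limit of points $v_j$ with $\limsup L(t,x_j(t),v_j)\le L(t,z(t),v)$. This gives (1.3). □

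### 4.5. Proof of Theorem 3.3

Discard the null sets of Section 4.2 and of Proposition 4.1. Discard also those of Lemma 2.5, applied to each $G_K$ with the function $W_\rho$ and the direction $(0,e)$.

Let $(T,y)$ be a remaining point with $c(T,y)\le1$, and let $z$ be a local solution of $(Q_{T,y})$. Choose a configuration with the norm $\|\cdot\|_{1,1}$ for which $(T,y)$ is nondegenerate and $\zeta$ is close to $z$. Then choose $\rho<\rho'$ so that $z\in U_\rho(T)$ and $z$ is optimal in $U_{\rho'}(T)$. Proposition 4.1 gives

$$W_\rho(T,y)=J_T(z).\tag{4.8}$$

In particular $(T,y)\in G_K$ for some $K$. Put $w(\tau)=W_\rho(T,y+\tau e)$.

*Step 1: a family of barriers.* Let $\tau\in\mathbf R$ and $\eta\in e^\perp\setminus\{0\}$ be small. Put $h=A|\eta|$ and
$$\Psi(d)=\Phi^d_{T+h,T}\big(\Phi_{T,T+h}(y+\tau e)\big)-(y+\tau e).$$
Then $\Psi(\bar d)=0$. By (4.2), $P\Psi/h$ is a small Lipschitzian perturbation of a fixed affine isomorphism. For a large constant $A$, the contraction principle therefore gives a unique $d\in\Sigma$ with $P\Psi(d)=\eta$, and $d$ depends continuously on $(\tau,\eta)$.

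Set $\omega_\tau(\eta)=\tau+\langle\Psi(d),e\rangle$ and $\omega_\tau(0)=\tau$. For some $\varepsilon_0>0$, this function is jointly continuous on $|\tau|,|\eta|\le\varepsilon_0$, and

$$|\omega_\tau(\eta)-\tau|\le C_0|\eta|.\tag{4.9}$$

The flow $\Phi^d$ carries $y+\eta+\omega_\tau(\eta)e$ to $\Phi_{T,T+h}(y+\tau e)$. By (4.4) and (4.5), with $M=KA$,

$$W_\rho\big(T,y+\eta+\omega_\tau(\eta)e\big)\ge w(\tau)-M|\eta|\qquad\text{if }(T,y+\tau e)\in G_K.\tag{4.10}$$

Decrease $\varepsilon_0$ so that the closed $\varepsilon_0$-ball about $z$ lies in $U_\rho(T)$. For $x$ in this ball, write $x(T)=y+\eta(x)+\sigma(x)e$ with $\eta(x)\in e^\perp$, and put
$$F(x)=J_T(x)+M|\eta(x)|.$$

*Step 2: arcs enclosed between two higher barriers.* If $z$ is calm, Theorem 2.1 finishes the proof. Suppose it is not. We claim that there are numbers $\tau_j^-<0<\tau_j^+$ tending to $0$, with $(T,y+\tau_j^\pm e)\in G_K$, and arcs $\hat x_j\to z$ in $W^{1,1}$, such that

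$$\hat x_j\in X_j:=\{x:\|x-z\|_{1,1}\le\varepsilon_0,\ \ \omega_{\tau_j^-}(\eta(x))\le\sigma(x)\le\omega_{\tau_j^+}(\eta(x))\},$$

$$F(\hat x_j)\le J_T(z),\qquad F(\hat x_j)<\min\{w(\tau_j^-),w(\tau_j^+)\}.\tag{4.11}$$

In case (α) of Lemma 2.5, take $\hat x_j=z$ and use (4.8).

In case (β), the failure of calmness gives arcs $\hat x_j\to z$ with $\nu_j:=|\hat x_j(T)-y|>0$ and
$$\frac{J_T(\hat x_j)-J_T(z)}{\nu_j}\to-\infty.$$
Take $\tau_j^\pm$ from (β) with $h=(C_0+2)\nu_j$. Then $\hat x_j\in X_j$ by (4.9). Since $w(\tau_j^\pm)\ge J_T(z)-O(\nu_j)$, condition (4.11) holds for large $j$. This proves the claim.

*Step 3: Ekeland's principle.* Take any sequence $x_j\in X_j$. By Helly's theorem, each of its subsequences has a further subsequence which converges in $L^1$ and for which $x_j(T)\to y+\eta+\omega_0(\eta)e$ for some $\eta$. Using (4.10) with $\tau=0$, and (4.8), we conclude that
$$\liminf_j\ \inf_{X_j}F\ge J_T(z).$$
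Hence $F(\hat x_j)-\inf_{X_j}F\le\delta_j^2$ for some $\delta_j\downarrow0$.

The set $X_j$ is closed in $W^{1,1}$, and $F$ is l.s.c. and bounded below on it. Ekeland's principle gives $x_j\in X_j$ which minimizes $F+\delta_j\|\cdot-x_j\|_{1,1}$ on $X_j$ and satisfies
$$F(x_j)\le F(\hat x_j),\qquad\|x_j-\hat x_j\|_{1,1}\le\delta_j.$$

If $\sigma(x_j)=\omega_{\tau_j^\pm}(\eta(x_j))$, then (4.10) gives $F(x_j)\ge w(\tau_j^\pm)$, contrary to (4.11). Since $x_j\to z$, it follows that $x_j$ is interior to $X_j$ for large $j$. Moreover, $J_T(x_j)\le J_T(z)$. Lemma 4.4, with $\psi=M|P(\cdot-y)|$, completes the proof. □

## 5. Relaxation and Hamiltonian conditions

The *relaxed* problems use the Lagrangian $\bar L$ whose epigraph is $\overline{\operatorname{co}}\,E(t,x)$. We denote their costs by $\bar B_s$ and $\bar J_T$. The function $\bar L$ satisfies (H), and it has the same Hamiltonian and the same codimension as $L$.

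Vinter [21] showed that, for nonconvex velocity sets, the Hamiltonian inclusion can fail at $W^{1,1}$-local minimizers. We therefore consider strong local solutions.

**Theorem 5.1.** *Assume (H), and consider either of the following situations:*

(a) *$b$ is regular, and $z$ is a strong local solution of $(P_s)$ with $c(b,z(b))=0$;*

(b) *$z$ is a strong local solution of $(Q_{T,y})$ with $c(T,y)\le1$.*

*Outside a null set of parameters $s$, respectively $(T,y)$, every such $z$ is a strong local solution of the relaxed problem, with the same cost, and admits an arc $p$ satisfying (1.2)–(1.4).*

*Moreover, for almost every $(T,y)$ with $c(T,y)\le1$, the problem $(Q_{T,y})$ and its relaxation have the same infimum, whether or not it is attained.*

*Proof.* (a) By Theorem 3.2, $z$ is strongly calm. Let $x$ be uniformly close to $z$, let $s'$ be close to $s$, and suppose $\bar B_{s'}(x)<\infty$. Approximate $x$ by arcs $x_j$ as in Theorem 2.2(ii), and put $s_j=s'+x(b)-x_j(b)$. Then
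$$\bar B_{s'}(x)\ge\limsup_jB_{s_j}(x_j)\ge B_s(z)-K|s'-s|.$$
So $z$ is a strongly calm relaxed solution with the same cost. Theorem 2.1 gives (1.1)–(1.3) for $\bar L$.

(b) Use configurations with the uniform norm. If $x\in U_\rho(T)$ and $x(T)=y$, then Proposition 4.1 and Theorem 2.2(ii) give
$$V_{\rho'}(T,y)\le W_\rho(T,y)\le\bar J_T(x).$$
Taking $\rho$ large shows that the two infima agree. Choosing $\zeta,\rho,\rho'$ as for (4.8) shows that $z$ is a relaxed strong local solution with the same cost. After discarding one more null set, Theorem 3.3 gives (1.1)–(1.3) for $\bar L$.

In both cases $L=\bar L$ almost everywhere along $z$, so (1.3) holds for $L$. For a Lagrangian that is convex in $v$ and whose epigraph is Lipschitzian in $x$, the dualization theorem of Rockafellar [20] (see also [9]) gives
$$\operatorname{co}\{q:(q,p)\in\partial\bar L(t,x,v)\}\subset\operatorname{co}\{q:(-q,v)\in\partial H(t,x,p)\}.$$
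This proves (1.4). □

The arc $p$ obtained here need not be the one given by Theorem 3.2 or 3.3 for $L$.

## 6. An application and examples

### 6.1. Lipschitzian sub-Finsler structures

Let $\mathcal D(x)$ be a Lipschitzian field of linear hyperplanes in $\mathbf R^n$. Let $N(x,\cdot)$ be norms, uniformly equivalent to the Euclidean norm, with $|N(x,v)-N(x',v)|\le C|v||x-x'|$. Put $L(x,v)=\frac12N(x,v)^2$ for $v\in\mathcal D(x)$, and $L(x,v)=+\infty$ otherwise. No bracket condition is imposed.

**Corollary 6.1.** *Fix $x_0$. For almost every $y$, every length-minimizing horizontal curve from $x_0$ to $y$, parametrized with constant speed, satisfies (1.1) and (1.3).*

*Proof.* For each integer $m$, the restriction of $L$ to $|v|\le m$ satisfies (H) and has $c=1$. By Theorem 3.3 and Fubini's theorem, there is a $T$ for which the conclusion of that theorem holds for every $m$ and almost every $y$.

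A minimizer with constant speed solves the restricted problem for large $m$, and the restriction is inactive. Condition (1.1) is local, and (1.3) extends to all $v$ by convexity. Rescaling gives the result on every time interval. □

### 6.2. Proof of Theorem 3.6

All arcs start at $0$ at time $0$, and $T\in[2,3]$. One state variable $u$ is subject only to $|\dot u|\le1$.

Put $t_j=1-1/j$ and $\tau_j=t_{j+1}-t_j$ for $j\ge1$. On the $j$-th *stage* $[t_j,t_{j+1}]$ we use the variables
$$\theta=(t-t_j)/\tau_j,\qquad\sigma=10u/\tau_j.$$
We call $\{0.2<\theta<0.8\}$ the $j$-th *plateau*. Choose smooth functions as follows:

- $\chi\ge0$ is positive exactly on $(0.2,0.8)$;
- $\chi_0\ge0$ is supported in $[0.3,0.7]$ and has integral $1$;
- $\psi:\mathbf R\to[0,1]$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

On the $j$-th stage, set
$$D_j(t,u)=\frac{\chi(\theta)}{\tau_j}\,\frac{\sigma^2(1-\sigma)^2}{1+\sigma^4},\qquad S_j(t,u)=\frac{\chi_0(\theta)}{\tau_j}\,\psi(\sigma),$$
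and extend both functions by zero. Each of their derivatives is bounded by a constant times a power of $j$. Consequently all the series below define $C^\infty$ functions with bounded derivatives, and (H) holds.

Along an arc, put $\mathsf d_j=\int D_j\,dt$ and $\mathsf s_j=\int S_j\,dt\in[0,1]$. We use two facts.

**(F1)** *There is $c_0>0$ such that $\mathsf d_j<c_0$ implies $\mathsf s_j\in\{0,1\}$.*

Indeed, if $\mathsf s_j\notin\{0,1\}$, then $\sigma\in[1/3,2/3]$ at some $\theta_0\in[0.3,0.7]$. Since $|d\sigma/d\theta|\le10$, we have $\sigma\in[1/6,5/6]$ for $|\theta-\theta_0|\le1/60$. This bounds $\mathsf d_j$ from below.

**(F2)** *$\mathsf d_j=0$ exactly when $\sigma$ is identically $0$ or identically $1$ on the plateau. This value is then $\mathsf s_j$, and $\partial_uD_j=\partial_uS_j=0$ along the arc.*

Every binary sequence $(\mathsf s_j)$ can be realized with all $\mathsf d_j=0$ and $u(t_j)=0$. Afterwards $u(T)$ can be given any value in $(-1,1)$.

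**Example 1 ($c=0$).** The state is $(u,y)\in\mathbf R^2$. Put $\phi=\sum_j2^{-j}S_j$. Impose $\phi-1\le\dot y\le\phi$, and use the running cost
$$(\phi-\dot y)+\sum_j2^{-j}D_j.$$
For endpoints in $(-1,1)\times(0,1)$, binary expansion of $y(T)$ shows that the minimum is $0$. Every solution has $\dot y=\phi$ and all $\mathsf d_j=0$, hence $\partial_u\phi=0$ along it.

The constant arc $p=(0,1)$ therefore satisfies the adjoint and maximum conditions with cost multiplier zero. This proves (i).

**Example 2 ($c=1$).** With the same state, impose $\dot y=\phi$ and use the running cost
$$\sum_j(2/3)^j\,(S_j+4D_j/c_0).$$
Let $|u(T)|<1$, and let $y(T)=\sum_j\epsilon_j2^{-j}\in(0,1)$ be nondyadic. An arc with all $\mathsf d_j=0$ and $\mathsf s_j=\epsilon_j$ costs $\sum_j(2/3)^j\epsilon_j$.

Suppose that an admissible arc has $\mathsf d_j\ge c_0$ for some $j$, and take the first such $j$. By (F1) and uniqueness of the binary expansion, $\mathsf s_i=\epsilon_i$ for $i<j$. Stage $j$ alone costs at least
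$$4(2/3)^j>\sum_{i\ge j}(2/3)^i,$$
so this arc is not optimal. It follows that the solutions are exactly the admissible arcs with all $\mathsf d_j=0$.

Take a solution and one of the infinitely many $j$ with $\epsilon_j=1$. Change $u$ between plateaus $j-1$ and $j+1$ so that it vanishes on plateau $j$. The change tends to $0$ in $W^{1,1}$ as $j\to\infty$. It moves the endpoint by $2^{-j}$ and lowers the cost by $(2/3)^j$. So the solution is not calm, which proves (ii).

**Example 3 ($c\ge2$).** The state is $(u,m,y)\in\mathbf R\times\mathbf R\times\mathbf R^c$. Put
$$\mu_j=e^{-\sqrt j},\qquad\omega_j(m)=\psi\Big(\frac{\mu_j-m}{\mu_j-\mu_{j+1}}\Big),\qquad D=\frac1{c_0}\sum_j\mu_jD_j.$$
Thus $\omega_j=1$ for $m\le\mu_{j+1}$, and $\omega_j=0$ for $m\ge\mu_j$. Each derivative of $\omega_j$ grows subexponentially in $j$.

Let $e_j$ run cyclically through the basis of $\mathbf R^c$, and impose
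$$D\le\dot m\le D+1,\qquad\dot y=\sum_j2^{-\lceil j/c\rceil}\,\omega_j(m)\,S_j\,e_j .$$
The velocity sets are two-dimensional rectangles, so their codimension is $c$.

Suppose that $m(1)>0$, and let $j$ be the first index with $m(t_{j+1})\ge\mu_{j+1}$. On each stage $i<j$ we have $\omega_i=1$ and $\mathsf d_i<c_0$, so $\mathsf s_i\in\{0,1\}$. On each stage $i>j$ we have $\omega_i=0$, because $m$ is nondecreasing. Hence at most one coordinate of $y(T)$ is nondyadic.

Now prescribe an endpoint in $(-1,1)\times(0,1)\times(0,1)^c$ whose $y$-coordinates are all nondyadic. It is attainable: realize the binary digits with $m=0$ on $[0,1]$, and then adjust $u$ and $m$. By the preceding paragraph, *every* admissible arc has $m(1)=0$. Therefore all $\mathsf d_j$ vanish, and $u$ is constant on each plateau, with a value determined by the endpoint.

For (iii), take the running cost $\chi_0(\theta)u$ on the first stage and $0$ elsewhere. All admissible arcs have the same cost, so all are solutions. On the first plateau $\dot u=0$, and (1.3) forces $p_u=0$. By (F2), the $u$-derivatives of the constraints vanish there, so (1.1) gives $\dot p_u=\chi_0(\theta)\not\equiv0$. This is a contradiction.

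For (iv), take the running cost $1-\dot u^2$. The plateaus have total length $3/5$, so every admissible arc costs at least $3/5$. This value is attained by using $\dot u=\pm1$ off the plateaus. The relaxed Lagrangian vanishes on its domain, so the relaxed infimum is $0$. □
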